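# The Number of Vertices of the Breiman–Cutler Envelope

Claude

*Autonomous unpublished manuscript*

The global optimization algorithm of Breiman and Cutler stores the vertices of an envelope of paraboloids. After $n$ evaluations in $m$ dimensions there could be of order $n^{\lceil m/2\rceil}$ vertices, yet their experiments show roughly linear growth. We prove that each iteration creates and destroys a bounded number of vertices if the global maxima are interior and the gradient is Lipschitz near them. For each $m\ge3$ we also give an open set of smooth, strongly concave functions, maximized on an edge of a cube, for which the order $n^{\lceil m/2\rceil}$ is attained. When a two-sided bound on the second derivatives is known, a small change to the paraboloids gives bounded updates on every polytope.

## 1. Introduction

Let $X\subset\mathbb R^m$ be a compact convex polytope with nonempty interior and $p$ facets. Let $f$ be continuously differentiable near $X$, with maximum $f_\star$ on $X$. Breiman and Cutler [5] assume that, for a known $K>0$,
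$$f(x)\le f(y)+\nabla f(y)'(x-y)+K\|x-y\|^2\qquad(x,y\in X).\tag{1}$$
Each evaluation then gives a paraboloid lying above $f$. Their algorithm keeps the vertices of the minimum of these paraboloids and evaluates $f$ next at the highest one. Apart from the evaluations, its time and memory go into these vertices.

Table 1 of [5] counts them. In three dimensions, 100, 200, 300 and 400 evaluations leave 522, 1103, 1675 and 2265 vertices. For arbitrary paraboloids in three dimensions the growth can be quadratic. We ask whether the rule for choosing points forces it to be linear.

The answer depends on where the maximum is. In section 3 we show that every update has bounded size provided that, for some $L$,
$$\|\nabla f(x)\|^2\le4L\,(f_\star-f(x))\qquad(x\in X).\tag{2}$$
The algorithm need not know $L$. Condition (2) holds when the maximizers are interior and the gradient is Lipschitz near them. They may be degenerate or infinite in number, and $K$ may be the smallest valid constant. We then show that a single maximum on an edge can produce the largest order of growth that any envelope has, and that small smooth perturbations of $f$ do not remove the effect.

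Section 4 gives a remedy for functions with a known two-sided curvature bound. It replaces the gradient by a projected gradient and keeps the data structure of [5].

Section 5 treats dimension and the number of evaluations. On a cube, with $L/K$ bounded by a sufficiently large constant, the worst-case number of vertices per evaluation is $\exp\Theta(m^2)$. For interior maxima, bounded $L/K$ and runs in general position, every sufficiently late iteration creates at least $(cm)^{m/2}$ vertices. Finally, for a fixed polytope and a fixed ratio of the curvature bounds, the modified algorithm reaches accuracy $\epsilon$ in $O(N+\log(1/\epsilon))$ evaluations. Here $N$ is the least number of unmodified paraboloids that bound $f_\star$ to within $\epsilon$.

## 2. Background

Having evaluated $f$ at $x_1,\dots,x_n$, put
$$h_i(x)=f(x_i)+\nabla f(x_i)'(x-x_i)+K\|x-x_i\|^2,$$
$$B^{(n)}=\min_{i\le n}h_i,\qquad \bar f_n=\max_XB^{(n)}.$$
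The point $x_{n+1}$ is any maximizer of $B^{(n)}$ on $X$. The numbers $\bar f_n$ are nonincreasing and at least $f_\star$. Unless a stopping rule is mentioned, we let the algorithm run indefinitely.

### 2.1 Earlier Work

The rule for choosing $x_{n+1}$ is Piyavskii's [16]. For Lipschitz functions the necessary number of evaluations has been studied by Hansen, Jaumard and Lu [10], Bachoc, Cesari and Gerchinovitz [2], and Zhao [18]. Baritompa and Cutler [4] improve the envelopes of [5] in order to save evaluations.

For the number of vertices we know of no earlier bound, valid for general $f$, beyond the one for all power diagrams (Aurenhammer [1]). The differences $h_i-h_j$ are affine, so the vertices come from a polyhedron in $\mathbb R^{m+1}$ with at most $n+p$ facets. McMullen's theorem [13] then gives $O(n^{\lceil m/2\rceil})$. Large diagrams are classically built from cyclic polytopes (Gale [8], Klee [12]). Erickson [7] shows that they also arise from evenly spaced samples of smooth surfaces. In those constructions the points are placed by hand, whereas here the algorithm chooses them.

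Linear bounds are known for uniform random points in a ball (Dwyer [6]) and for the well-spaced points of mesh generation (Ruppert [17], Miller et al. [14]). Sparse Voronoi refinement [11] inserts extra points to keep every intermediate diagram well spaced. Our Lemma 3.1 is the packing argument of that literature. The new point in section 3.2 is that, under (2), Piyavskii's rule maintains the required grading by itself.

### 2.2 Two Illustrations

If $f$ is constant, the algorithm always picks a point farthest from those already chosen. The sets $\{h_i\le\bar f_n\}$ are equal balls which cover $X$, and no center is interior to another ball. Each ball therefore meets a bounded number of others, and an update involves only those.

Now let $m=3$, and suppose that $f$ falls steeply away from an edge of $X$, parametrized by $\tau$. All evaluations after the first are made on that edge. The balls are large and overlap heavily, because the gradient is not small there. Suppose the height at $w$ of the paraboloid from $\tau$ is a quartic in $\tau$, whose linear, quadratic and cubic coefficients can be adjusted by moving $w$. Then any two pairs of consecutive evaluations can be made to tie for lowest at some $w$. This gives about $n^2/2$ vertices.

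## 3. The Size of the Envelope

### 3.1 Definitions and Notation

In this subsection the $h_i$ may be any paraboloids whose common quadratic part is a positive multiple of $\|x\|^2$. We require only that $x_{n+1}$ maximize $B^{(n)}$.

As in [5], the *territory* of $x_i$ is the polytope $C_i^{(n)}=\{x\in X:h_i(x)=B^{(n)}(x)\}$. A *vertex* is a vertex of some territory, and $V_n$ is the number of vertices. By strict convexity of the $h_i$, each $x_{n+1}$ is a vertex. At iteration $n+1$, a vertex of $B^{(n)}$ is *dead* if $h_{n+1}<B^{(n)}$ there. A vertex of $B^{(n+1)}$ is *new* if it lies in $C_{n+1}^{(n+1)}$. All other vertices of $B^{(n+1)}$ were vertices of $B^{(n)}$.

The *linear independence assumption* of [5] says that at most $m$ of the constraints defining a territory are active at any of its points. Territories are then simple polytopes, and each vertex belongs to at most $m+1$ of them. We use this assumption only where it is stated.

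Given a level $M$, let $D_i=\{x\in\mathbb R^m:h_i(x)\le M\}$. Call $i$ and $j$ *neighbors* if $D_i\cap D_j\cap X\ne\emptyset$.

**Definition 3.1 (graded).** *Let $b\ge1$. A run is $b$-graded if for every $n$, at the level $M=\bar f_n$, there are positive numbers $\sigma_1,\dots,\sigma_{n+1}$ such that*

*(a) $h_i(x)<M$ when $\|x-x_i\|<\sigma_i/b$, and $h_i(x)>M$ when $\|x-x_i\|>b\sigma_i$;*

*(b) $\sigma_i\le b\sigma_j$ whenever $i$ and $j$ are neighbors.*

**Lemma 3.1.** *In a $b$-graded run, each iteration has at most*
$$W(b)=\big((5b^4)^m+p\big)^{m+1}$$
*dead vertices and at most $W(b)$ new vertices. In particular $V_n\le W(b)\,n$.*

**Proof.** Take $M=\bar f_n$. For $i<j\le n+1$ we have $h_i(x_j)\ge\bar f_{j-1}\ge M$, so (a) gives
$$\|x_j-x_i\|\ge\sigma_i/b.\tag{3}$$
The points indexed by the neighbors of a given $i$ thus lie within $2b^2\sigma_i$ of $x_i$ and are at least $\sigma_i/b^2$ apart. Comparing volumes, there are at most $(1+4b^4)^m\le(5b^4)^m$ of them.

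A dead or new vertex $v$ lies in $D_{n+1}$. It also lies in $D_j$ for every paraboloid that attains the envelope at $v$, before or after the update. All such $j$ are therefore neighbors of $n+1$. The vertex is determined by $m$ independent equations, and hence by a set of $m+1$ objects chosen from these neighbors and the facets of $X$. This proves the first assertion. The second follows since $V_1\le p^m$. ∎

### 3.2 Interior Maxima

Condition (2) is a form of Glaeser's inequality [9].

**Proposition 3.1.** *If all maximizers of $f$ are interior to $X$ and $\nabla f$ is Lipschitz in a neighborhood of them, then (2) holds for some $L$.*

**Proof.** Let $2L_0>0$ be a Lipschitz constant. The gradient vanishes on the compact set of maximizers. So for $x$ close enough to that set, the segment from $x$ to $y=x+\nabla f(x)/(2L_0)$ stays in $X$ and in the given neighborhood. Then $f_\star\ge f(y)\ge f(x)+\|\nabla f(x)\|^2/(4L_0)$. Elsewhere $\nabla f$ is bounded and $f_\star-f$ is bounded away from zero. ∎

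**Theorem 3.1 (bounded updates).** *Assume (1) and (2), and put $b=4(1+2\sqrt{L/K})^4$. Every run of the Breiman–Cutler algorithm is $b$-graded. Hence each iteration has at most $W(b)$ dead and $W(b)$ new vertices, and $V_n\le W(b)\,n$ for all $n$.*

**Proof.** Write $\lambda=\sqrt{L/K}$ and $\beta=1+2\lambda$. For $M\ge f_\star$ define
$$s(x)=\sqrt{(M-f(x))/K},\qquad\sigma_i=s(x_i).$$
If $M>f_\star$, then (2) gives $\|\nabla s\|\le\lambda$, so $s$ is $\lambda$-Lipschitz on $X$. The same holds for $M=f_\star$ by passing to the limit.

The ball $D_i$ has center $x_i-\nabla f(x_i)/(2K)$, at a distance $e_i\le\lambda\sigma_i$ from $x_i$. Its radius satisfies $r_i^2=\sigma_i^2+e_i^2$. Therefore
$$r_i+e_i\le\beta\sigma_i,\qquad r_i-e_i\ge\sigma_i/\beta,$$
which gives (a).

For (b) we show that $s$ is comparable to $\sigma_i$ throughout $D_i\cap X$. Let $x$ belong to this set, and put $x_t=x+t(x_i-x)$ for $0\le t\le1$. Since $M-h_i$ is concave and $f\le h_i$,
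$$Ks(x_t)^2\ge M-h_i(x_t)\ge tK\sigma_i^2.$$
The Lipschitz bound now gives $s(x)\ge(\sqrt t-t\lambda\beta)\sigma_i$. It also gives $s(x)\le(1+\lambda\beta)\sigma_i$. With $t=1/(4\beta^4)$ we obtain
$$\frac{\sigma_i}{4\beta^2}\le s(x)\le\beta^2\sigma_i\qquad(x\in D_i\cap X).\tag{4}$$
Applying (4) at a common point of two balls proves (b).

It remains to check that the $\sigma_i$ are positive at the level $\bar f_n$. At the level $M=f_\star$, (4) shows that any $D_i$ containing a maximizer $x_\star$ has $\sigma_i=0$, and so is a single point. Finitely many of the closed sets $D_i$ therefore cannot cover a neighborhood of $x_\star$ in $X$. Hence $\bar f_n>f_\star$ for all $n$, as required. ∎

Under the linear independence assumption, the update of [5] examines only the dead vertices, the vertices adjacent to them, and the new vertices. So an iteration costs one evaluation and $O(\log n)$ further operations, the logarithm coming from the heap. The constant depends only on $m$, $p$ and $L/K$.

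### 3.3 A Maximum on an Edge

Smoothness, concavity and uniqueness of the maximum together cannot replace (2).

**Theorem 3.2 (worst-case growth).** *Let $m\ge3$, $k=\lceil m/2\rceil$ and $X=[-1,1]\times[0,2]^{m-1}$. For every $K>0$ and every starting point $x_1\in X$ there is a nonempty open set of strongly concave functions in $C^{m+2}(X)$ for which every run satisfies*
$$V_n\ge\binom{n-1-k}{k}\qquad(n>2k).$$
*Thus $V_n=\Theta(n^{\lceil m/2\rceil})$ for these functions.*

**Proof.** Write $x=(t,z)$, let $E$ be the edge $z=0$, and let $H_\tau$ be the paraboloid obtained by evaluating $f$ at $(\tau,0)$. Let $Y$ be $X$ if $m$ is odd, and the facet $z_{m-1}=0$ if $m$ is even. Then $\dim Y=2k-1$. In the appendix we define a polynomial EDGE and verify the following for every $f$ near it in $C^{m+2}(X)$.

- **(E1)** The function $f$ is strongly concave, $\partial f/\partial z_j<-4K$ on $X$ for all $j$, and the maximizer $x_\star$ is in the relative interior of $E$.
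- **(E2)** For distinct $\tau_1,\dots,\tau_{2k}\in[-1,1]$, the equations $H_{\tau_1}=\dots=H_{\tau_{2k}}$ have exactly one solution $w$ in the affine hull of $Y$, and $w\in Y$. For $\tau\in[-1,1]$, the difference $H_\tau(w)-H_{\tau_1}(w)$ has the sign of $\prod_i(\tau-\tau_i)$. If $x_1\notin E$, then $h_1(w)>H_{\tau_1}(w)$.

Concavity implies (1). By (E1), every $h_i$ is strictly decreasing in each $z_j$ on $X$. The same is then true of $B^{(n)}$, so $x_2,x_3,\dots$ lie on $E$.

We claim that $\bar f_n>f_\star$ for all $n$. By concavity, $h_i(x_\star)\ge f_\star+K\|x_\star-x_i\|^2$. This proves the claim unless $x_\star$ has been evaluated. If it has, then $B^{(n)}(x)=f_\star+K\|x-x_\star\|^2$ for $x\in E$ near $x_\star$, and the claim again follows. Since $B^{(n)}(x_i)=f(x_i)\le f_\star$ for $i\le n$, no point is chosen twice.

So at least $n-1$ distinct points of $E$ have been evaluated. Order them along $E$ and select $k$ disjoint pairs of consecutive points. There are at least $\binom{n-1-k}{k}$ ways to do so. If $\tau_1,\dots,\tau_{2k}$ are the selected points, then $\prod_i(\tau-\tau_i)>0$ at every other evaluated $\tau$, as in Gale's evenness condition [8]. By (E2), the corresponding $w$ is a vertex at which exactly the selected paraboloids attain the envelope. Different selections therefore give different vertices. ∎

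## 4. Description of a Modified Algorithm

The growth in Theorem 3.2 comes from the part of the gradient that points out of $X$. We remove it using the gradient mapping of convex optimization (see Nesterov [15]). Assume, in addition to (1), that for a known $\Lambda\ge K$,
$$f(x)\ge f(y)+\nabla f(y)'(x-y)-\Lambda\|x-y\|^2\qquad(x,y\in X).\tag{5}$$
Condition (2) is no longer assumed. Choose $x_1\in X$ and $\epsilon>0$, and start with $n=1$.

1. **Evaluate and project.** Compute $f(x_n)$ and $\nabla f(x_n)$. Let $y_n$ be the point of $X$ nearest to $x_n+\nabla f(x_n)/(2\Lambda)$. Put
$$d_n=y_n-x_n,\qquad a_n=f(x_n)+\nabla f(x_n)'d_n-2\Lambda\|d_n\|^2.$$
2. **Update the envelope.** In place of the usual paraboloid, insert
$$\tilde h_n(x)=a_n+2\Lambda d_n'(x-x_n)+2\Lambda\|x-x_n\|^2.$$
3. **Choose the next point.** Let $x_{n+1}$ be a highest vertex and $\bar f_n$ its height.
4. **Stop or repeat.** If $\bar f_n-a_i\le\epsilon$ for some $i\le n$, return $y_i$. Otherwise increase $n$ and go to step 1.

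On a box, the projection just truncates each coordinate.

**Lemma 4.1.** *For all $i$ and all $x\in X$,*
$$\tilde h_i(x)\ge f(x)+\Lambda\|x-x_i\|^2,\qquad f(y_i)\ge a_i+\Lambda\|d_i\|^2.$$
*In particular $\bar f_n\ge f_\star$, and the returned point has $f(y_i)\ge f_\star-\epsilon$.*

**Proof.** The projection satisfies $(\nabla f(x_i)-2\Lambda d_i)'(x-y_i)\le0$ for $x\in X$. Rearranged, this says
$$f(x_i)+\nabla f(x_i)'(x-x_i)\le a_i+2\Lambda d_i'(x-x_i).$$
The first inequality follows from (1) and $K\le\Lambda$. The second is (5) applied to $y_i$ and $x_i$. ∎

**Theorem 4.1 (bounded updates on any polytope).** *Under (1) and (5), every run of the modified algorithm is $180$-graded. Each iteration therefore has at most $W(180)$ dead and $W(180)$ new vertices, wherever the maximizers lie.*

**Proof.** Scale $f$ so that $\Lambda=1$. For $M\ge f_\star$ put
$$\sigma_i=\sqrt{M-a_i},\qquad s(x)=\min_{y\in X}\sqrt{M-f(y)+\|x-y\|^2}.\tag{6}$$
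The function $s$ is 1-Lipschitz. Lemma 4.1 gives $\sigma_i^2\ge M-f(y_i)+\|d_i\|^2$, so
$$\|d_i\|\le\sigma_i,\qquad s(x_i)\le\sigma_i.\tag{7}$$
Now $\tilde h_i(x_i+v)-M=2\|v\|^2+2d_i'v-\sigma_i^2$. This is negative for $\|v\|<\sigma_i/3$ and positive for $\|v\|>2\sigma_i$, which proves (a).

Let $x=x_i+v\in D_i\cap X$. By (7), $s(x)\le3\sigma_i$. For a lower bound, let $y=x+w$ attain the minimum in (6), so that $\|w\|\le s(x)$. Lemma 4.1 gives
$$\begin{aligned}s(x)^2&\ge M-\tilde h_i(y)+\|v+w\|^2+\|w\|^2\\&=\big(\sigma_i^2-2d_i'v-\|v\|^2\big)-2(d_i+v)'w.\end{aligned}$$
The first bracket is at least $\|v\|^2$ because $x\in D_i$, and it is at least $2\sigma_i^2/9$ if $\|v\|\le\sigma_i/3$. So it is always at least $\sigma_i^2/9$. Thus $s(x)^2+6\sigma_is(x)\ge\sigma_i^2/9$, and we conclude that
$$\sigma_i/60\le s(x)\le3\sigma_i\qquad(x\in D_i\cap X).$$
This proves (b). At the level $f_\star$ we have $s(x_\star)=0$ for a maximizer $x_\star$. The last paragraph of the proof of Theorem 3.1 then gives $\bar f_n>f_\star$, so the $\sigma_i$ are positive at the level $\bar f_n$. ∎

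## 5. Computational Behavior

### 5.1 Dependence on the Dimension

From experiments with $m\le6$, Breiman and Cutler describe the growth of the vertex count with dimension as roughly exponential. For long runs in general position it is faster.

**Theorem 5.1.** *Assume (1) and (2), and let $b$ be as in Theorem 3.1. Suppose all maximizers are interior, and consider a run of the unmodified algorithm that satisfies the linear independence assumption. There is an $n_0$, depending on the run, for which the following hold.*

*(i) Every iteration after the $n_0$-th has at least $\big(\sqrt m/(6b^3)\big)^m$ new vertices.*

*(ii) If (1) also holds with $(1-\delta)K$ in place of $K$, where $0<\delta\le1$, then*
$$V_n\ge\frac{n-n_0}{m+1}\left(\frac{\delta\sqrt m}{6b^7}\right)^m.$$

**Proof.** We use the notation from the proof of Theorem 3.1. By compactness, the distance from $x_i$ to the nearest earlier point tends to zero. The paraboloid of that earlier point shows that $\bar f_{i-1}-f(x_i)\to0$. Hence $x_i$ approaches the set of maximizers, and the radius of $D_i$ at the level $\bar f_{i-1}$ tends to zero. Choose $n_0$ so that this ball is interior to $X$ for all $i>n_0$. The same is then true at every lower level.

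Fix $i>n_0$. For (i), take $M=\bar f_{i-1}$ and the territory $C=C_i^{(i)}$. For (ii), take $n\ge i$, $M=\bar f_n$ and $C=C_i^{(n)}$. Each neighbor $j\ne i$ present at that stage satisfies
$$h_j(x_i)-h_i(x_i)\ge\theta K\sigma_i^2.$$
In case (i) this holds with $\theta=1$, since $h_j(x_i)\ge M$. In case (ii) the left side is at least $\delta K\|x_i-x_j\|^2$, so by (3) and (b) it holds with $\theta=\delta/b^4$.

The centers of $D_i$ and $D_j$ are at most $2b^2\sigma_i$ apart. The affine function $h_j-h_i$ therefore has slope at most $4Kb^2\sigma_i$. If $j$ is not a neighbor, then $h_j>M\ge h_i$ on $D_i$. It follows that $C$ contains the ball of radius $r=\theta\sigma_i/(4b^2)$ about $x_i$. It is contained in the concentric ball of radius $R=b\sigma_i$.

Let $C$ have $\nu$ vertices. Since $C$ is simple, its polar about $x_i$ is a union of $\nu$ simplices with a vertex at the origin. By Hadamard's inequality each has volume at most $r^{-m}/m!$. The polar contains a ball of radius $1/R$, and hence a cube of side $2/(R\sqrt m)$. Therefore
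$$\nu\ge m!\left(\frac{2r}{R\sqrt m}\right)^m\ge\left(\frac{\theta\sqrt m}{6b^3}\right)^m.$$
This proves (i). For (ii), sum over $n_0<i\le n$, noting that each vertex is counted at most $m+1$ times. ∎

The cosine function used for Table 1 of [5] has its maximum over $\mathbb R^m$ at the origin, and its Hessian has eigenvalues between $-26.68$ and $22.68$. It therefore satisfies (2) with $L=13.34$ in every dimension. With the value $K=10000$ used for that table, both $b$ and $\delta$ can be taken independent of $m$.

For a cube and bounded $L/K$, Theorem 3.1 gives $V_n\le e^{O(m^2)}n$. The exponent has the right order.

**Theorem 5.2.** *There are absolute constants $c,L>0$ with the following property. For every sufficiently large $m$ there are a smooth function on $[-1,1]^m$, a starting point and an $n$ for which the unmodified algorithm has $V_n\ge e^{cm^2}n$. The function satisfies (1) with $K=1$ and (2), and its only maximizer is the origin. The linear independence assumption holds through stage $n$.*

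**Proof.** Put $k=\lfloor m/4\rfloor$ and write $x=(y,z)$ with $z\in\mathbb R^{2k-1}$. The appendix defines a function HOLE from paraboloids $q_a$, indexed by a set $S=S_1\cup S_2\cup S_3$ of at most $(C\sqrt m)^m$ points. The points of $S_1$ are unit vectors in the $y$-space, those of $S_2$ are unit vectors in the $z$-space, and those of $S_3$ have norm at least 2. The function has the analytic properties in the statement, and the following hold.

- **(H1)** On $X$, $q_a$ differs from $\|x-a\|^2$ by an affine function of absolute value at most $0.002$. Every subfamily satisfies the linear independence assumption.
- **(H2)** For any $k$ points of $S_1$, there is a point of $X$ where their paraboloids are equal and lowest in the whole family.
- **(H3)** The starting point $x_1$ belongs to $S_1$, and $f=q_{x_1}$ near it. If $v$ is a vertex of the envelope of any subfamily, with height above $1.11$ and $\|v\|\ge0.05$, then near $v$ the function $f$ coincides with some $q_a$ outside that subfamily.

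On the ball $\|x\|\le0.05$ we have $h_1<1.11$. So by (H3), each iteration adds a new $q_a$ to the envelope as long as its maximum exceeds $1.11$. Let $n\le|S|$ be the first stage at which $\bar f_n\le1.11$.

Every point $(u/2,0)$ with $\|u\|=1$ now has $q_a\le1.11$ for some paraboloid in the envelope. By (H1) this forces $a\in S_1$ and $u'a\ge0.13$. A cap $\{u'a\ge t\}$ of the unit sphere in $\mathbb R^d$ has relative measure at most $e^{-dt^2/2}$ (Ball [3], Lemma 2.2). Here $d\ge m/2$, so the envelope contains $J\ge e^{m/250}$ paraboloids from $S_1$.

By (H2), any $k$ of their territories have a common face, and hence a common vertex. A vertex serves at most $2^{m+1}$ such sets. Thus
$$\frac{V_n}{n}\ge\frac{(J/k)^k}{2^{m+1}(C\sqrt m)^m}\ge e^{cm^2}$$
for large $m$. ∎

### 5.2 Evaluations Used by the Modified Algorithm

The paraboloids $\tilde h_i$ are weaker bounds than the $h_i$, so we must check what this costs. Let $N$ be the least number of unmodified paraboloids, with constant $K$, whose envelope is at most $f_\star+\epsilon$ on $X$. Their points may be chosen with full knowledge of $f$. In particular, the original algorithm needs at least $N$ evaluations to bring its upper and lower bounds within $\epsilon$ of each other.

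**Theorem 5.3.** *Under (1) and (5), the modified algorithm stops after at most*
$$C\left(N+\log\Big(2+\frac{\Lambda\,(\operatorname{diam}X)^2}{\epsilon}\Big)\right)$$
*evaluations, where $C$ depends only on $m$, $\Lambda/K$ and the number of faces of $X$.*

**Proof.** Scale so that $\Lambda=1$, and put $\kappa=1/K\ge1$. Let $M=f_\star+\epsilon$ and $u=M-f>0$. Define $s$ by (6) at this level, and write $s_j=s(x_j)$. Then $\epsilon\le s_j^2\le\epsilon+(\operatorname{diam}X)^2$. We assign each evaluation to a face of $X$ and compare it there with an optimal envelope.

*Separation.* Let $i<j$ be two evaluations. The algorithm did not stop at stage $j-1$, so by (7),
$$\bar f_{j-1}-a_i\ge\max(\epsilon,f_\star-a_i)\ge(M-a_i)/2\ge s_i^2/2.$$
Also $\tilde h_i(x_j)\ge\bar f_{j-1}$. The inner radius found in Theorem 4.1, at the level $\bar f_{j-1}$, gives $\|x_j-x_i\|\ge s_i/5$. In particular the algorithm stops. Put $Q=11\kappa3^m$. Comparing volumes, for every point $c$ and every $t>0$,
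$$\#\{j:\ t\le s_j<2t,\ \|x_j-c\|\le Qs_j\}\le(1+20Q)^m.\tag{8}$$

*Choice of a face.* Fix $j$. We maintain a face $F$, a point $w\in F$ and a number $r$ such that
$$u(w)\le r^2,\qquad\|w-x_j\|\le r.$$
Start with $F=X$, $r=s_j$, and $w$ a minimizer in (6). Stop if $F$ is a vertex, or if $F$ contains the ball of radius $2r$ about $w$ in its affine hull.

Otherwise let $g$ be the component of $\nabla f(w)$ parallel to $F$. By (5),
$$u(w+d)\le r^2-g'd+\|d\|^2\qquad(w+d\in F).\tag{9}$$
If $\|g\|\le2r$, move to a nearest point of the relative boundary of $F$. The move has length at most $2r$, and $u\le9r^2$ at its end. If $\|g\|>2r$, move in the direction of $g$. After a distance $t$ within $F$, (9) gives $u\le(r-t)^2$. Since $u>0$, we reach the relative boundary at some $t<r$, with $u\le r^2$. In either case replace $w$ by the new point, $F$ by a proper face containing it, and $r$ by $3r$.

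The process stops after at most $m$ moves, with $s_j\le r\le3^ms_j$. If it stops at a vertex, then $x_j$ is within $Qs_j$ of that vertex. Applying (8) to each dyadic range of $s_j$ bounds the number of these $j$ by the logarithmic term.

*Faces of positive dimension.* For any other $j$, the final face contains the ball of radius $2r$ about $w$. By (9) and $u>0$ we have $\|g\|\le2r$, and so $u\le9r^2$ on that ball. Take a segment in $F$ of length $2r$ centered at $w$.

Let $h$ be a paraboloid of a fixed optimal envelope such that $h\le M$ somewhere on the segment. On the affine hull of $F$ write
$$M-h(x)=K(\rho^2-\|x-c\|^2),$$
where $c$ lies in that hull, and $c,\rho$ depend only on $h$ and $F$. These balls cover the segment, so
$$1\le\sum_h\rho/r\le\sum_h\rho/s_j.\tag{10}$$

We claim that each of them has $\rho\le9\kappa r$. We may assume $\rho>r$. Start at a point of the segment in the ball and move toward $c$ by a distance $r$, stopping at $c$ if it is reached. The resulting point $x$ is within $2r$ of $w$ and within $\rho-r$ of $c$. Hence
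$$9r^2\ge u(x)\ge M-h(x)\ge K\rho r,$$
which proves the claim. It follows that $\rho\le Qs_j$ and $\|x_j-c\|\le2r+\rho\le Qs_j$.

Now sum (10) over $j$. For a fixed pair $(h,F)$ with $\rho>0$, apply (8) with $t=2^\ell\rho/Q$ for $\ell=0,1,\dots$. The total contribution of the pair is at most $2Q(1+20Q)^m$. There are at most $N$ pairs for each face, and the theorem follows. ∎

We have not determined the growth of $V_n$ for the unmodified algorithm when (2) fails at a maximum on a face of dimension two or more.

## Appendix: Example Functions

**Maximum on an edge: EDGE.**

- Dimensions: $m\ge3$, with $k$, $E$ and $Y$ as in Theorem 3.2.
- Region: $[-1,1]\times[0,2]^{m-1}$.
- Starting point: any prescribed $x_1$.
- Definition: $f=K\|x\|^2-g$, where
$$g(t,z)=Pt^2+z_1\Big(\frac{Pt^2}{\zeta}-\gamma t^{2k}\Big)+\sum_{j=2}^{2k-2}(z_j-z_1)t^{j+1}+T\|z\|^2+A\sum_{j=1}^{m-1}z_j.$$

Each paraboloid equals $K\|x\|^2$ minus a tangent plane of $g$. The tangent plane at $(\tau,0)$ is
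$$\ell_\tau(t,z)=A\sum_jz_j+2Pt\,\tau+P\Big(\frac{z_1}{\zeta}-1\Big)\tau^2+\sum_{j=2}^{2k-2}(z_j-z_1)\tau^{j+1}-\gamma z_1\tau^{2k}.$$
The coefficients of $\tau,\dots,\tau^{2k-1}$ are affine coordinates on the hull of $Y$. Their origin is the point $v$ with $t=0$ and $z_1=\dots=z_{2k-2}=\zeta$.

We choose the constants in the following order, uniformly for $0\le\gamma\le1$.

1. Take $0<\zeta<1$, so that $v$ is in the relative interior of $Y$. If $x_1\notin E$, make $\zeta$ so small that $\|z(v)\|<\|z(v)-z(x_1)\|$.
2. Take $P$ so large that $\partial^2g/\partial t^2\ge2K+1$ on $X$.
3. Take $T$ so large that the Hessian of $f$ is negative definite on $X$. If $x_1\notin E$, require also that $h_1(v)>H_\tau(v)+1$ for all $\tau\in[-1,1]$. This is possible because the term $T\|z\|^2$ does not affect $H_\tau$ and adds $T(\|z(v)-z(x_1)\|^2-\|z(v)\|^2)$ to $h_1(v)$.
4. Take $A$ so large that $\partial f/\partial z_j<-4K$ on $X$. This changes neither the Hessian nor the differences between paraboloids.

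Since $f(t,0)=-(P-K)t^2$ and $P>K$, (E1) holds. It persists under small $C^2$ perturbations.

The equations in (E2) say that the divided differences of $\tau\mapsto\ell_\tau(w)$ on $\tau_1,\dots,\tau_{j+1}$ vanish for $j=1,\dots,2k-1$. For $\gamma=0$, in the coordinates above, this is a homogeneous triangular system with unit diagonal. Its entries, and hence those of its inverse, are bounded uniformly in the nodes.

For small $\gamma>0$ the system therefore has a unique solution $w$, uniformly close to $v$. Fix $\gamma$ so small that all these solutions lie in a compact part of the relative interior of $Y$ on which $z_1>\zeta/2$. If $x_1\notin E$, we may also arrange that $h_1>H_\tau+1/2$ there. The $2k$-th derivative of $\ell_\tau(w)$ in $\tau$ is $-\gamma z_1(2k)!$, which is negative and bounded away from zero.

A divided difference of order $j$ is a value of the $j$-th derivative divided by $j!$. Since $2k+1\le m+2$, a small $C^{m+2}$ perturbation of $f$ changes the system and the $2k$-th derivative by amounts that are small uniformly in the nodes. So the solution remains unique and in $Y$, the derivative remains negative, and $h_1(w)$ remains above $H_{\tau_1}(w)$ when $x_1\notin E$. Finally, the interpolation remainder formula gives
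$$H_\tau(w)-H_{\tau_1}(w)=-\frac{1}{(2k)!}\,\frac{\partial^{2k}\ell_\xi(w)}{\partial\xi^{2k}}\prod_i(\tau-\tau_i)$$
for some $\xi\in[-1,1]$. This proves (E2).

**A hole surrounded by paraboloids: HOLE.**

- Dimensions: $m$ large, with $k=\lfloor m/4\rfloor$ and $x=(y,z)$, $z\in\mathbb R^{2k-1}$.
- Region: $X=[-1,1]^m$.
- Starting point: any point of the set $S_1$ below.
- Definition: a smoothed minimum of paraboloids and a low peak, constructed as follows.

Put $\eta=0.001$. Let $S_1$, $S_2$ and $S_3$ be maximal $\eta$-separated subsets of the unit sphere of the $y$-space, the unit sphere of the $z$-space, and $\{x\in2X:\|x\|\ge2\}$ respectively. A volume comparison gives $|S|\le(C\sqrt m)^m$. Choose distinct numbers $t_a$ for $a\in S_1$, and set
$$q_a(x)=\|x-a\|^2+\begin{cases}t_a^{2k}+\sum_{j=1}^{2k-1}z_jt_a^j,&a\in S_1,\\ \eta,&a\in S_2\cup S_3.\end{cases}$$

Given a set $I$ of $k$ points of $S_1$, let $z_j$ be the coefficient of $t^j$ in $\prod_{a\in I}(t-t_a)^2$. At $(0,z)$ the paraboloids of $I$ are equal and lie strictly below the others from $S_1$. If the $t_a$ are small enough, then $z$ is near zero for every $I$, and they also lie strictly below those from $S_2\cup S_3$. We take the $t_a$ small enough for this, and so that the added affine terms for $S_1$ have value and gradient at most $\eta$ in size on $X$.

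Next add very small generic constants to the $q_a$. The $k-1$ equalities for $I$ are linearly independent in $z$, by the Vandermonde determinant. They can therefore be restored by a small change of $z$, so (H2) holds.

On a face of $X$ of dimension $e$, a system of $e+1$ affine equations with generic right-hand sides has no solution. This gives the linear independence assumption for every subfamily, and hence (H1). It also shows that two paraboloids outside a subfamily never tie at a vertex of that subfamily.

Let $q=\min_aq_a$ and $\rho=\|x\|$. Some $a\in S_1\cup S_2$ has $a'x\ge0.7\rho$, so $q\le\rho^2-1.4\rho+1.002$. If $\rho\ge1.35$, some point of $S_3$ is within $0.651$ of $x$. Also $q\ge(1-\rho)^2-0.002$ for $\rho\le1$. Hence, on $X$,
$$q\le0.94\quad\text{if }\rho\ge0.05,\qquad q\ge0.958\quad\text{if }\rho\le0.02.\tag{11}$$

Let $q_0(x)=0.95+\eta e^{-\|x\|^2}$, and define
$$f(x)=\mathbb E\min_{a\in S\cup\{0\}}\big(q_a(x)+\mu\xi_a\big),$$
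where $0<\mu<\eta$ and the $\xi_a$ are independent, with a smooth symmetric density supported in $[-1,1]$. The function $f$ is smooth. Each $q_a-\|x\|^2$ is concave, so $f-\|x\|^2$ is concave and (1) holds with $K=1$. Moreover $f\le q_0$, and $f$ equals the lowest of the $q_a$ wherever the others exceed it by more than $2\mu$.

By (11), $f=q_0$ for $\rho\le0.02$. So the origin is the only maximizer, and (2) holds on that ball with $L=1$. Outside it, $f_\star-f\ge\eta(1-e^{-0.0004})$. The gradient of $f$ is an average of gradients of functions $q_a$ whose value is at most $0.953$, so its norm is at most 3. Thus (2) holds on $X$ with an absolute constant $L$.

Finally, let $v$ be a vertex as in (H3). By (11), the lowest paraboloid at $v$ has value at most $0.94$. It therefore lies outside the subfamily and below $q_0$, and by genericity it is the only lowest one. At $x_1$ the paraboloid $q_{x_1}$ is strictly lowest, provided the $t_a$ and the added constants were chosen small enough. Only finitely many points are involved, so (H3) holds for sufficiently small $\mu$.

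## References

1. Aurenhammer, F. (1987). Power diagrams: properties, algorithms and applications. *SIAM J. Comput. 16, 78–96.*
2. Bachoc, F., Cesari, T. & Gerchinovitz, S. (2021). Instance-dependent bounds for zeroth-order Lipschitz optimization with error certificates. *Advances in Neural Information Processing Systems 34.*
3. Ball, K. (1997). An elementary introduction to modern convex geometry. *Flavors of Geometry, 1–58.* Cambridge University Press.
4. Baritompa, W. & Cutler, A. (1994). Accelerations for global optimization covering methods using second derivatives. *J. Global Optim. 4, 329–341.*
5. Breiman, L. & Cutler, A. (1989). A deterministic algorithm for global optimization. *Technical Report 224, Department of Statistics, U.C. Berkeley.* Published in *Math. Programming 58 (1993), 179–199.*
6. Dwyer, R.A. (1991). Higher-dimensional Voronoi diagrams in linear expected time. *Discrete Comput. Geom. 6, 343–367.*
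7. Erickson, J. (2003). Nice point sets can have nasty Delaunay triangulations. *Discrete Comput. Geom. 30, 109–132.*
8. Gale, D. (1963). Neighborly and cyclic polytopes. *Proc. Sympos. Pure Math. 7, 225–232.*
9. Glaeser, G. (1963). Racine carrée d'une fonction différentiable. *Ann. Inst. Fourier 13, 203–210.*
10. Hansen, P., Jaumard, B. & Lu, S.-H. (1991). On the number of iterations of Piyavskii's global optimization algorithm. *Math. Oper. Res. 16, 334–350.*
11. Hudson, B., Miller, G.L. & Phillips, T. (2006). Sparse Voronoi refinement. *Proc. 15th International Meshing Roundtable, 339–356.*
12. Klee, V. (1980). On the complexity of $d$-dimensional Voronoi diagrams. *Arch. Math. 34, 75–80.*
13. McMullen, P. (1970). The maximum numbers of faces of a convex polytope. *Mathematika 17, 179–184.*
14. Miller, G.L., Talmor, D., Teng, S.-H. & Walkington, N. (1995). A Delaunay based numerical method for three dimensions: generation, formulation, and partition. *Proc. 27th ACM Symposium on Theory of Computing, 683–692.*
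15. Nesterov, Y. (2004). *Introductory Lectures on Convex Optimization.* Kluwer.
16. Piyavskii, S.A. (1972). An algorithm for finding the absolute extremum of a function. *USSR Comput. Math. Math. Phys. 12(4), 57–67.*
17. Ruppert, J. (1995). A Delaunay refinement algorithm for quality 2-dimensional mesh generation. *J. Algorithms 18, 548–585.*
18. Zhao, R. (2026). The instance-dependent price of certified Lipschitz optimization. *arXiv:2612.00986.*
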